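# Which Non-Linear Terms Keep a Mean–Covariance Chance Constraint Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper classifies individual distributionally robust chance constraints, with known mean and covariance, by the non-linear terms they contain. We fix a finite library of locally Lipschitz, efficiently computable functions of $k$ variables. A constraint function is a sum of library functions, evaluated at affine images of the uncertain parameter and weighted by non-negative decisions. To each library we attach a number $\kappa\in[1,\infty]$, its curvature ratio. The optimization problem can be approximated in polynomial time, with data in unary, within a factor $8000k^3\kappa$ in the risk level. Every factor below $\kappa$ is NP-hard to achieve, and no convex approximation achieves it on all instances. The ratio is one exactly when the library is entirely convex or entirely quadratic, so these two known tractable cases are the only ones unless P = NP. It is finite for just one further class: concave functions whose curvature satisfies a Muckenhoupt condition. Finally, for an arbitrary ambiguity set, we show that convexity for all sums of linear and hinge terms forces an equivalence to robust optimization.

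**Keywords** Robust optimization · Chance constraints · Hardness of approximation

## 1 Introduction

A chance constraint asks that an inequality $f(\mathbf x,\boldsymbol\delta)\ge\alpha$, with decision $\mathbf x$ and random parameter $\boldsymbol\delta$, fail with probability at most $\varepsilon$. When only the first two moments of $\boldsymbol\delta$ are trusted, one uses the *distributionally robust chance constraint* (DRCC)

$$\inf_{\boldsymbol\delta\sim(0,\boldsymbol\Sigma)}\mathbb P[f(\mathbf x,\boldsymbol\delta)\ge\alpha]\ge1-\varepsilon, \tag{1}$$

where the infimum runs over all distributions with mean zero and covariance $\boldsymbol\Sigma$. For bilinear $f$, this is a second order cone constraint (Calafiore and El Ghaoui [3]).

Two non-linear cases are also understood. Zymler *et al.* [16] proved that the worst-case conditional value at risk (CVaR) approximation of (1) is exact when $f$ is convex or quadratic in $\boldsymbol\delta$. Yang and Xu [15] proved that (1) is a robust constraint over an ellipsoid when $f$ is continuous and quasi-convex in $\boldsymbol\delta$. They pointed out how little was known about general non-linear uncertainty, and that the method behind the quadratic case has no evident extension.

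Later work found further sufficient conditions for convexity (Xie and Ahmed [13], Shen and Jiang [12]). Hanasusanto *et al.* [6] located a boundary of tractability for joint linear constraints under dispersion information, and particular moment problems are known to be NP-hard [1, 2]. As far as we know, none of this work determines which non-linearities make (1) tractable, or how well the others can be approximated.

We answer both questions, the second up to a factor depending only on $k$, for constraint functions assembled from a fixed library of functions of $k$ variables. The main result, in Section 3, has three cases.

| Library | Feasible sets | Best polynomial-time factor in risk, if P ≠ NP |
|---|---|---|
| All convex, or all quadratic | Convex | $1$ |
| All concave with finite curvature ratio $\kappa$, not all quadratic | Can be non-convex | Between $\kappa>1$ and $8000k^3\kappa$ |
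| Any other | Not convex up to any constant factor | No constant |

The first row is due to [15, 16], and the other two are our contribution. The classification concerns all instances of a library. Particular instances of a hard library may still be easy, for example those in which $f$ happens to be quasi-convex in $\boldsymbol\delta$.

Section 4 carries the convexity results over to probabilistic envelope constraints. Section 5 shows that the link to robust optimization found in [15] is necessary for convexity, whatever the ambiguity set.

Several ideas are borrowed. Classifying problems by their building blocks follows the theory of constraint satisfaction [8]. Extracting monomials from a function by smoothing and rescaling is the device of Leshno *et al.* [9]. Our cone constraint evaluates functions at the sigma points of Julier and Uhlmann [7], and its analysis uses a Gaussian comparison in the spirit of Nesterov [11]. The reduction starts from the theorem of Dinur *et al.* [4].

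**Notation.** Vectors and matrices are in boldface, $\mathbf e_i$ is the $i$th unit vector, $t_+=\max(t,0)$, and $\|\mathbf y\|_{\boldsymbol\Sigma}=(\mathbf y^\top\boldsymbol\Sigma\mathbf y)^{1/2}$. *Quadratic* means polynomial of degree at most two. For $u:\mathbb R\to\mathbb R$ we write $\Delta_hu(s)=u(s+h)+u(s-h)-2u(s)$.

## 2 Formulation and Motivating Examples

**Assumption 1** *The library $\mathcal G$ is a finite set of locally Lipschitz functions $g:\mathbb R^k\to\mathbb R$. Each can be evaluated at a rational point $\mathbf y$ to $N$ binary places in time polynomial in $N$, $\|\mathbf y\|$ and the length of $\mathbf y$. If $g$ is concave, the same holds for a super-gradient.*

An *instance* consists of an $n\times n$ matrix $\boldsymbol\Sigma\succ0$, a target $\alpha$, and a function

$$f(\mathbf x,\boldsymbol\delta)=\sum_{j=1}^m x_j\,g_j(\mathbf A_j\boldsymbol\delta+\mathbf b_j),\qquad g_j\in\mathcal G,\quad \mathbf x\ge0 .$$

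The dimensions $m,n$ are arbitrary and the data are rational. Define the risk and the feasible set of (1) by

$$R_\alpha(\mathbf x)=\sup_{\boldsymbol\delta\sim(0,\boldsymbol\Sigma)}\mathbb P[f(\mathbf x,\boldsymbol\delta)<\alpha],\qquad S(\varepsilon)=\{\mathbf x\ge0: R_\alpha(\mathbf x)\le\varepsilon\}.$$

A *$K$-approximation* is a polynomial-time algorithm that receives an instance, a polytope $\Psi\subseteq\mathbb R^m_+$, a cost $\mathbf c$, a level $\varepsilon\in(0,1)$ and a numerical tolerance $\gamma>0$. Whenever some $\mathbf x^*\in\Psi$ has $R_{\alpha+\gamma}(\mathbf x^*)\le\varepsilon/K$, it must return $\mathbf x\in\Psi\cap S(\varepsilon)$ with $\mathbf c^\top\mathbf x\le\mathbf c^\top\mathbf x^*+\gamma$ for every such $\mathbf x^*$. Numerators and denominators of the input are written in unary. This accommodates exponentials and makes our hardness result a strong one.

**Definition 1** For a concave $g$, let $\kappa(g)$ be the least $C\ge1$ such that every convex function $u(s)=-g(\mathbf y+s\mathbf v)$, with $\mathbf y,\mathbf v\in\mathbb R^k$, satisfies

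$$\Delta_hu(s)\le C\,h^2u''(s)\qquad\text{for every }h>0\text{ and almost every }s. \tag{2}$$

Put $\kappa(g)=\infty$ if there is no such $C$. The *curvature ratio* of the library is

$$\kappa(\mathcal G)=\begin{cases}1&\text{if all }g\in\mathcal G\text{ are convex, or all are quadratic},\\ \max_{g\in\mathcal G}\kappa(g)&\text{if all }g\in\mathcal G\text{ are concave},\\ \infty&\text{otherwise.}\end{cases}$$

The first two cases agree where they overlap. For smooth $u$, the quotient $\Delta_hu(s)/h^2$ is an average of $u''$ around $s$. Thus (2) is Muckenhoupt's $A_1$ condition [10] on $u''$, with a triangular window.

### Example 1: Portfolios

Long positions in stocks with uncertain log-returns give the convex library $\{e^t\}$. Long positions in stocks and options give the convex library $\{t,t_+\}$, and the delta–gamma model gives $\{t,t^2,-t^2\}$; see [15, 17]. All three have $\kappa=1$.

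Short sales and written options give $-e^t$ and $-t_+$. Each has $\kappa=\infty$, the first because $(2\cosh h-2)/h^2$ is unbounded, the second because $u''=0$ almost everywhere. The library $\{t_+,-t^2\}$ also has $\kappa=\infty$, although each of its members is tractable alone.

### Example 2: Power Costs

Consider $g(t)=-|t|^\nu$. For $\nu>1$, homogeneity gives

$$\kappa(g)=\sup_{h>0}\frac{|1+h|^\nu+|1-h|^\nu-2}{\nu(\nu-1)h^2},$$

and $\kappa(g)=\infty$ for $\nu=1$. By Theorem 1 below, the problem is tractable for $\nu=2$. For $1<\nu<2$ it has a constant-factor approximation but no approximation scheme. For $\nu=1$ and $\nu>2$ it has no constant-factor approximation. Both negative statements assume P ≠ NP.

## 3 The Chance Constraint Case

### 3.1 The Classification

**Theorem 1** *Let $\mathcal G$ satisfy Assumption 1, let $\kappa=\kappa(\mathcal G)$, and let $\varepsilon\in(0,1)$ be rational.*

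1. *We have $\kappa=1$ if and only if all functions in $\mathcal G$ are convex or all are quadratic. In that case $S(\varepsilon)$ is always convex, and there is a $1$-approximation.*
2. *Suppose $1<\kappa<\infty$, and put $K=8000k^3\kappa$. Every instance has a set $T$, defined by $\mathbf x\ge0$ and one second order cone constraint, with $S(\varepsilon/K)\subseteq T\subseteq S(\varepsilon)$. There is a $K$-approximation.*
3. *Suppose $1\le K<\kappa$. For some instance, no convex set $T$ satisfies $S(\varepsilon/K)\subseteq T\subseteq S(\varepsilon)$. Unless P = NP there is no $K$-approximation, even for this fixed $\varepsilon$ and $\mathbf c=0$.*

**Corollary 1** *Under Assumption 1, for rational $\varepsilon\in(0,1)$, the following are equivalent:*

- *(a) All functions in $\mathcal G$ are convex, or all are quadratic.*
- *(b) The worst-case CVaR approximation is exact for every instance.*
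- *(c) $S(\varepsilon)$ is convex for every instance.*

*If P ≠ NP, they are also equivalent to the existence of a $1$-approximation.*

*Proof* By [16], (a) implies (b). The CVaR constraint is convex, so (b) implies (c). The rest follows from parts 1 and 3 of Theorem 1 with $K=1$. $\square$

### 3.2 Exact and Approximate Reformulations

We first recall the two known results, the second in its dual form.

**Lemma 1** *If $f(\mathbf x,\cdot)$ is convex [15], then (1) is equivalent to*

$$\min\{f(\mathbf x,\mathbf y):\ \mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y\le(1-\varepsilon)/\varepsilon\}\ge\alpha .$$

*If $f(\mathbf x,\boldsymbol\delta)=(\boldsymbol\delta^\top,1)\,\mathbf Q(\mathbf x)\,(\boldsymbol\delta^\top,1)^\top$ with $\mathbf Q(\mathbf x)$ symmetric [16], then (1) is equivalent to*

$$\min\{\operatorname{tr}(\mathbf Q(\mathbf x)\mathbf Y)/\varepsilon:\ 0\preceq\mathbf Y\preceq\operatorname{diag}(\boldsymbol\Sigma,1),\ Y_{n+1,n+1}=\varepsilon\}\ge\alpha .$$

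For concave functions, a finite curvature ratio limits the growth of second differences.

**Lemma 2** *Let $g$ be concave with $\kappa(g)\le\bar\kappa<\infty$, and let $D(\mathbf z)=2g(\mathbf b)-g(\mathbf b+\mathbf z)-g(\mathbf b-\mathbf z)$. Then*

$$D(t\mathbf z)\le(\tfrac12+4\bar\kappa t^2)\,D(\mathbf z)\qquad\text{for all }t\in\mathbb R.$$

*Moreover, if $\kappa(g)=1$, then $g$ is quadratic.*

*Proof* See Appendix A. $\square$

Let $\mathbf s_j$ be a super-gradient of $g_j$ at $\mathbf b_j$. Let $\mathbf z_{j1},\dots,\mathbf z_{jk}$ be the columns of $\mathbf Z_j=(\mathbf A_j\boldsymbol\Sigma\mathbf A_j^\top)^{1/2}$. Let $D_j$ be the function of Lemma 2 for $g_j$ and $\mathbf b_j$. It is even, convex, non-negative and zero at the origin.

**Theorem 2** *Suppose every $g_j$ is concave with $\kappa(g_j)\le\bar\kappa<\infty$. Let $\varepsilon\in(0,1)$ and $\rho=\sqrt{8k\bar\kappa/\varepsilon}$. For $\mathbf x\ge0$, the constraint*

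$$\sum_jx_j\Big(g_j(\mathbf b_j)-\sum_{l=1}^kD_j(\rho\,\mathbf z_{jl})\Big)-\rho\,\Big\|\sum_jx_j\mathbf A_j^\top\mathbf s_j\Big\|_{\boldsymbol\Sigma}\ \ge\ \alpha \tag{3}$$

*implies $R_\alpha(\mathbf x)\le\varepsilon$. It is implied by $R_\alpha(\mathbf x)<\varepsilon/(7840k^3\bar\kappa)$.*

*Proof* Fix $\mathbf x$. Put $L(\boldsymbol\delta)=\alpha-f(\mathbf x,\boldsymbol\delta)$, $a=-L(0)$, $\boldsymbol\ell=-\sum_jx_j\mathbf A_j^\top\mathbf s_j$, and

$$\Gamma(\tau)=\sum_{j,l}x_jD_j(\tau\mathbf z_{jl}),\qquad H(\tau)=\tau\|\boldsymbol\ell\|_{\boldsymbol\Sigma}+\Gamma(\tau).$$

Then (3) reads $H(\rho)\le a$, and

$$L(\boldsymbol\delta)+L(-\boldsymbol\delta)+2a=\sum_jx_jD_j(\mathbf A_j\boldsymbol\delta). \tag{4}$$

The vector $\boldsymbol\ell$ is a sub-gradient of the convex function $L$ at $0$. Using this at $\boldsymbol\delta$ and at $-\boldsymbol\delta$ gives

$$-a+\boldsymbol\ell^\top\boldsymbol\delta\ \le\ L(\boldsymbol\delta)\ \le\ -a+\boldsymbol\ell^\top\boldsymbol\delta+\sum_jx_jD_j(\mathbf A_j\boldsymbol\delta). \tag{5}$$

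*Step 1: (3) is safe.* Let $\boldsymbol\delta\sim(0,\boldsymbol\Sigma)$. The matrices $\mathbf A_j$ and $\mathbf Z_j$ have the same range. Hence $\mathbf A_j\boldsymbol\delta=\sum_lw_{jl}\mathbf z_{jl}$, where $\mathbf w_j=\mathbf Z_j^+\mathbf A_j\boldsymbol\delta$ and $\mathbf Z_j^+$ is the pseudo-inverse. The covariance of $\mathbf w_j$ is an orthogonal projection, so $\mathbb Ew_{jl}^2\le1$. By convexity and Lemma 2,

$$D_j(\mathbf A_j\boldsymbol\delta)\le\frac1k\sum_lD_j(kw_{jl}\mathbf z_{jl})\le\sum_l\Big(\frac12+\frac{4k\bar\kappa\,w_{jl}^2}{\rho^2}\Big)D_j(\rho\mathbf z_{jl}).$$

Similarly $\boldsymbol\ell^\top\boldsymbol\delta=\|\boldsymbol\ell\|_{\boldsymbol\Sigma}\,w_0$ with $\mathbb Ew_0^2\le1$, and $w_0\le\rho\big(\frac12+\frac{w_0^2}{2\rho^2}\big)$. Substituting in (5) yields

$$L(\boldsymbol\delta)\le-a+\tfrac12H(\rho)+Y,\qquad Y\ge0,\qquad \mathbb EY\le\frac{4k\bar\kappa}{\rho^2}H(\rho)=\frac\varepsilon2H(\rho).$$

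If $H(\rho)\le a$, then $L>0$ implies $Y>H(\rho)/2$. This has probability at most $\varepsilon$ by Markov's inequality, and probability zero if $H(\rho)=0$.

*Step 2: small risk implies (3).* Put $\tau=7k\rho$, so that the hypothesis reads $R_\alpha(\mathbf x)<1/(20\tau^2)$. Let $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Sigma)$. The mixture that equals $2\tau\boldsymbol\xi$ with probability $1/(4\tau^2)$, and $0$ otherwise, belongs to $(0,\boldsymbol\Sigma)$. Therefore

$$\mathbb P[L(2\tau\boldsymbol\xi)>0]<0.2. \tag{6}$$

A standard normal variable exceeds $1/2$ with probability greater than $0.3$. So $2\boldsymbol\ell^\top\boldsymbol\xi\ge\|\boldsymbol\ell\|_{\boldsymbol\Sigma}$ with probability greater than $0.3$. By (5) and (6), $\tau\|\boldsymbol\ell\|_{\boldsymbol\Sigma}\le a$. In particular $a\ge0$.

Next consider the events $E_{jl}=\{D_j(2\tau\mathbf A_j\boldsymbol\xi)\ge D_j(\tau\mathbf z_{jl})\}$. The vector $\mathbf A_j\boldsymbol\xi$ has the law of $\mathbf Z_j\mathbf w$ with $\mathbf w\sim\mathcal N(0,\mathbf I_k)$. Let $\boldsymbol\eta$ be a sub-gradient at $\mathbf e_l$ of the even convex function $d(\mathbf w)=D_j(\tau\mathbf Z_j\mathbf w)$. Then

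$$d(2\mathbf w)\ge d(\mathbf e_l)+2|\boldsymbol\eta^\top\mathbf w|-\|\boldsymbol\eta\|,$$

and hence $\mathbb P[E_{jl}]\ge0.6$.

Suppose that $\Gamma(\tau)>6ka$, and let

$$U=\frac1{\Gamma(\tau)}\sum_{j,l}x_jD_j(\tau\mathbf z_{jl})\mathbf 1_{E_{jl}} .$$

Since $0\le U\le1$ and $\mathbb EU\ge0.6$, we have $\mathbb P[U>1/3]\ge0.4$. On that event,

$$\sum_jx_jD_j(2\tau\mathbf A_j\boldsymbol\xi)\ge U\,\Gamma(\tau)/k>2a.$$

By (4), one of $L(\pm2\tau\boldsymbol\xi)$ is then positive. Symmetry gives $\mathbb P[L(2\tau\boldsymbol\xi)>0]\ge0.2$, contradicting (6).

We conclude that $H(\tau)\le a+6ka\le7ka$. As $H$ is convex with $H(0)=0$, it follows that $H(\rho)\le H(\tau)/(7k)\le a$. $\square$

### 3.3 Non-Convexity and Hardness

A deviation of size $t$ in one coordinate can have probability of order $1/t^2$. If a loss grows faster than $t^2$, spreading the exposure over many coordinates therefore increases the risk. The next lemma extracts such a loss from any library with $\kappa>1$.

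**Lemma 3** *Let Assumption 1 hold and let $1\le M<\kappa(\mathcal G)$. For every sufficiently large rational $t_0$ there is a function $F:\mathbb R\to\mathbb R$ with the following properties.*

1. *$F(0)=0$, $F(t)\le t^2$ for $|t|\le1$, and $F(t_0)\ge Mt_0^2$. If $\kappa(\mathcal G)<\infty$, then $F$ is even.*
2. *Given $N$, one can compute in time polynomial in $N$ a function*
$$\hat F(t)=c_0-\sum_lw_l\,g_l(\mathbf y_l+t\mathbf v_l),\qquad g_l\in\mathcal G,\quad w_l>0,$$
*with rational data written in unary, such that $|\hat F-F|\le1/N$ on $[-t_0,t_0]$.*

*Proof* See Appendix B. $\square$

**Lemma 4** *Let $\boldsymbol\Sigma=\sigma^2\mathbf I$, $W\subseteq\{1,\dots,n\}$ and $s=|W|\sigma^2/t_0^2$. Suppose $f(\mathbf x,t_0\mathbf e_i)<\alpha$ for all $i\in W$. If $(1-\varepsilon)s>\varepsilon$, then $R_\alpha(\mathbf x)>\varepsilon$. If also $f(\mathbf x,-t_0\mathbf e_i)<\alpha$ for all $i\in W$, then $s>\varepsilon$ suffices.*

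*Proof* In the first case put $\pi=s/(1+s)>\varepsilon$. Spread mass $\pi$ uniformly over the points $t_0\mathbf e_i$, $i\in W$. Their average $\mathbf m$ has $\|\mathbf m\|^2=t_0^2/|W|$. Place the remaining mass at $-\pi\mathbf m/(1-\pi)$. The mean is zero, and the covariance $\mathbf C$ satisfies

$$\mathbf C\preceq\Big(\pi+\frac{\pi^2}{1-\pi}\Big)\frac{t_0^2}{|W|}\mathbf I=\sigma^2\mathbf I.$$

In the second case take $\varepsilon<\pi<\min(s,1)$. Spread mass $\pi$ uniformly over the points $\pm t_0\mathbf e_i$ and place the rest at $0$. Again the mean is zero and $\mathbf C\preceq\sigma^2\mathbf I$.

In both cases, replace the last atom by a Gaussian centered there with covariance $(\sigma^2\mathbf I-\mathbf C)/(1-\pi)$. The result lies in $(0,\boldsymbol\Sigma)$ and violates the constraint with probability at least $\pi$. $\square$

A *vertex cover* of a hypergraph is a set of vertices that meets every edge.

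**Lemma 5** (Dinur *et al.* [4]) *For every integer $q\ge3$ and every $\eta>0$, it is NP-hard to distinguish $q$-uniform hypergraphs on $n$ vertices that have a vertex cover of size at most $(\frac1{q-1}+\eta)n$ from those in which every vertex cover has size at least $(1-\eta)n$.*

**Theorem 3** *Let Assumption 1 hold. Fix rationals $\varepsilon\in(0,1)$ and $1\le K<\kappa(\mathcal G)$.*

1. *For some instance, the convex hull of $S(\varepsilon/K)$ is not contained in $S(\varepsilon)$.*
2. *For some fixed $\gamma>0$, it is NP-hard to distinguish inputs in which some $\mathbf x\in\Psi$ has $R_{\alpha+\gamma}(\mathbf x)\le\varepsilon/K$ from inputs in which every $\mathbf x\in\Psi$ has $R_\alpha(\mathbf x)>\varepsilon$. Unless P = NP, there is no $K$-approximation.*

*Both statements hold with $\boldsymbol\Sigma$ a multiple of the identity and each term depending on one coordinate of $\boldsymbol\delta$.*

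*Proof* *Constants.* Put $\beta=1$ if $\kappa(\mathcal G)<\infty$, and $\beta=1-\varepsilon$ otherwise. Choose $M<\kappa(\mathcal G)$ with $\beta M>K$. Choose an integer $q\ge3$ so large that

$$(1-q^{-2})\,\frac{q-2}{q+2}\,\beta M>K, \tag{7}$$

and that Lemma 3 applies to some rational $t_0\ge1$ with $q+1<Mt_0^2<q+2$. Put $\gamma=1/(3q)$.

*Construction.* Given integers $n$ and $B$, take $\hat F$ from Lemma 3 with error at most $\gamma/n$. Let

$$f(\mathbf x,\boldsymbol\delta)=\sum_{i=1}^n\sum_lx_{il}\,g_l(\mathbf y_l+\delta_i\mathbf v_l),\qquad \alpha=c_0B-1-2\gamma,\qquad\boldsymbol\Sigma=\sigma^2\mathbf I .$$

For $\mathbf u\in[0,1]^n$ with $\sum_iu_i=B$, define $\mathbf x(\mathbf u)$ by $x_{il}=w_lu_i$. This map is linear and injective, and

$$\alpha-f(\mathbf x(\mathbf u),\boldsymbol\delta)=\sum_iu_i\hat F(\delta_i)-1-2\gamma. \tag{8}$$

We need two facts.

**(A)** *If $\mathbf u\in\{0,1\}^n$, then $R_{\alpha+\gamma}(\mathbf x(\mathbf u))\le B\sigma^2$.*

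Indeed, when $\sum_iu_i\delta_i^2\le1$, the right side of (8) is at most $1+\gamma-1-2\gamma=-\gamma$. By Markov's inequality, the opposite event has probability at most $B\sigma^2$.

**(B)** *Let $W=\{i:u_i\ge1/q\}$. If $\beta M|W|\sigma^2/(q+2)>\varepsilon$, then $R_\alpha(\mathbf x(\mathbf u))>\varepsilon$.*

Indeed, since $F(0)=0$, the right side of (8) at $\boldsymbol\delta=t_0\mathbf e_i$ with $i\in W$ is at least $Mt_0^2/q-1-3\gamma>0$. The same holds at $-t_0\mathbf e_i$ when $F$ is even. As $t_0^2<(q+2)/M$, Lemma 4 applies.

*Part 1.* Take $n=q$, $B=1$ and $\sigma^2=\varepsilon/K$. By (A), every $\mathbf x(\mathbf e_i)$ lies in $S(\varepsilon/K)$. Their average has $|W|=q$, so by (B) and (7) it lies outside $S(\varepsilon)$.

*Part 2.* Take a hypergraph from Lemma 5 with $\eta=q^{-2}$, and note that $\frac1{q-1}+\eta\le\frac1{q-2}$. Put $B=\lfloor n/(q-2)\rfloor$ and $\sigma^2=(q-2)\varepsilon/(Kn)$. Let

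$$\Psi=\Big\{\mathbf x(\mathbf u):\ \mathbf u\in[0,1]^n,\ \sum_iu_i=B,\ \sum_{i\in E}u_i\ge1\text{ for every edge }E\Big\}.$$

All data have polynomial size in unary.

If the hypergraph has a small cover, enlarge it to exactly $B$ vertices. By (A), its indicator gives a point of $\Psi$ with $R_{\alpha+\gamma}\le\varepsilon/K$.

For any point of $\Psi$, the set $W$ is a vertex cover. If $|W|\ge(1-\eta)n$, then (B) and (7) give $R_\alpha>\varepsilon$. So if all covers are that large, every point of $\Psi$ has risk above $\varepsilon$.

Finally, if a small cover exists, a $K$-approximation returns a point of $\Psi\cap S(\varepsilon)$. Its set $W$ is a cover of size less than $(1-\eta)n$, which can be checked directly. Thus the algorithm would distinguish the two cases of Lemma 5. $\square$

*Proof of Theorem 1* The characterization of $\kappa=1$ follows from Definition 1 and Lemma 2. Convexity in that case follows from Lemma 1. For part 2, apply Theorem 2 with a rational $\bar\kappa\in[\kappa,1.02\kappa]$, so that $7840\bar\kappa<8000\kappa$.

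The constraints in Lemma 1 and (3) have the form $V(\mathbf x)\ge\alpha$, where $V$ is concave and independent of $\alpha$. Under Assumption 1, $V$ can be evaluated to any number of places in polynomial time, directly or by the ellipsoid method [5]. A competitor $\mathbf x^*$ satisfies $V(\mathbf x^*)\ge\alpha+\gamma$. The ellipsoid method therefore finds $\mathbf x\in\Psi$ with $V(\mathbf x)\ge\alpha$ and cost within $\gamma$ of every competitor.

Part 3 is Theorem 3, after increasing $K$ to a rational number below $\kappa$. $\square$

## 4 Probabilistic Envelope Constraints

An envelope constraint [14, 15] bounds the risk at every size of violation. Given a non-increasing function $\varepsilon(\cdot)$ with values in $(0,1)$, put

$$\mathcal E(K)=\{\mathbf x\ge0:\ R_{\alpha-s}(\mathbf x)\le\varepsilon(s)/K\ \text{ for all }s\ge0\}.$$

The feasible set is $\mathcal E(1)$. The factors of Theorem 1 hold at all levels simultaneously.

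**Corollary 2** *Let Assumption 1 hold and let $\kappa=\kappa(\mathcal G)$. If $\kappa=1$, then $\mathcal E(1)$ is convex. If $\kappa<\infty$, some convex set lies between $\mathcal E(8000k^3\kappa)$ and $\mathcal E(1)$. If $1\le K<\kappa$, there are an instance and an envelope for which no convex set lies between $\mathcal E(K)$ and $\mathcal E(1)$.*

*Proof* For the first two claims, intersect over $s\ge0$ the convex sets of Lemma 1 or Theorem 2, with target $\alpha-s$ and level $\varepsilon(s)$. For the third, a constant envelope gives $\mathcal E(K)=S(\varepsilon/K)$, and Theorem 1 applies. $\square$

## 5 Beyond Mean and Variance

In the convex case, tractability comes from an equivalent robust constraint. We now show that no ambiguity set can give convexity in that case without such an equivalence.

**Theorem 4** *Let $\mathfrak P$ be a non-empty set of distributions on $\mathbb R^n$ and let $\varepsilon\in(0,1)$. The following are equivalent.*

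1. *With $\mathfrak P$ in place of $(0,\boldsymbol\Sigma)$, the set $S(\varepsilon)$ is convex for every instance of the library $\{t,t_+\}$.*
2. *There is a closed set $\Omega$ such that, for every continuous quasi-convex $h$,*
$$\sup_{\mathbb P\in\mathfrak P}\mathbb P[h(\boldsymbol\delta)<0]\le\varepsilon\iff h\ge0\text{ on }\Omega .$$

*Proof* The second statement makes $S(\varepsilon)$ an intersection of half-spaces, so it implies the first.

Assume the first. Call a set *heavy* if some $\mathbb P\in\mathfrak P$ gives it probability above $\varepsilon$. Let $\Omega$ be the closed set of points all of whose open neighborhoods are heavy. If $h<0$ somewhere on $\Omega$, then $\{h<0\}$ is heavy. It remains to show that every heavy open convex set $O$ meets $\Omega$.

By inner regularity, $O$ contains a rational polytope $\Pi=\{\boldsymbol\delta:\mathbf a_i^\top\boldsymbol\delta\le b_i\ \forall i\}$ with heavy interior. Let $\ell$ be a rational affine function, let $\gamma>0$ be rational, and put

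$$f_\pm(\boldsymbol\delta)=\pm\ell(\boldsymbol\delta)+\Lambda\sum_i(\mathbf a_i^\top\boldsymbol\delta-b_i)_+ .$$

Outside $O$, the sum is at least a positive multiple of $1+\|\boldsymbol\delta\|$. Hence for large $\Lambda$ we have $\{f_\pm<\gamma\}\subseteq O\cap\{\pm\ell<\gamma\}$. The functions $f_\pm$ correspond to two decisions of one instance with target $\gamma$. Their average vanishes on $\Pi$ and is therefore infeasible. By convexity, one of the two decisions is infeasible. So one of the sets $O\cap\{\ell<\gamma\}$ and $O\cap\{\ell>-\gamma\}$ is heavy.

Apply this splitting repeatedly, starting from the interior of $\Pi$ and cycling through the coordinates. Each step can reduce the width in the current coordinate to at most two thirds of its value. We obtain nested heavy sets with diameters tending to zero. Their closures share a point of $\Pi\subseteq O$, and every neighborhood of that point is heavy. $\square$

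## 6 Conclusion

For mean–covariance chance constraints built from a library satisfying Assumption 1, one number governs both convex approximation and, if P ≠ NP, polynomial-time approximation. Convex libraries and quadratic libraries are the only exactly tractable ones. Concave libraries with finite curvature ratio admit a second order cone approximation whose factor is independent of $m$, $n$ and $\varepsilon$. All other libraries admit no constant factor. We have not optimized the constant $8000k^3$, and the exact threshold in the middle case remains open.

## Appendices

Both proofs use the same smoothing. Let $\omega(z)=\frac{693}{512}(1-z^2)_+^5$, an even $C^4$ probability density. For $u(s)=-g(\mathbf y+s\mathbf v)$ and $r>0$, call

$$\psi(t)=\int_{-1}^1u(t+rz)\,\omega(z)\,dz \tag{9}$$

a *smoothed section* of $-g$. It is $C^4$, and it converges locally uniformly to $u$ as $r\to0$. Derivatives can be moved onto $\omega$, so $\psi$ and its first four derivatives depend continuously on $(\mathbf y,\mathbf v,r)$.

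If all smoothed sections of $-g$ are convex, concave or quadratic, then $-g$ has the same property on every line, and hence on $\mathbb R^k$. In the quadratic case, interpolation in each variable shows that $g$ is a polynomial, and lines through the origin bound its degree.

### A Proof of Lemma 2

Since $D$ is even, take $t\ge0$. For $t\le1$, convexity gives $D(t\mathbf z)\le tD(\mathbf z)$, and $t\le\frac12+\frac12t^2$.

For $t\ge1$, let $u(s)=-g(\mathbf b+s\mathbf z)$. Its distributional second derivative is a non-negative measure $\mu$, whose absolutely continuous part has density $u''$. Moreover,

$$\Delta_hu(s)=\int(h-|s'-s|)_+\,\mu(ds').$$

For $|s|\le1$ we have $(t-|s'|)_+\le(t+1-|s'-s|)_+$. Hence, for almost every such $s$,

$$D(t\mathbf z)=\Delta_tu(0)\le\Delta_{t+1}u(s)\le\bar\kappa(t+1)^2u''(s).$$

Multiplying by $1-|s|$ and integrating over $[-1,1]$ gives

$$D(t\mathbf z)\le\bar\kappa(t+1)^2\Delta_1u(0)\le4\bar\kappa t^2D(\mathbf z).$$

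Now let $\kappa(g)=1$. Averaging (2) shows that every smoothed section satisfies $\Delta_h\psi\le h^2\psi''$. Since $\Delta_h\psi=h^2\psi''+h^4\psi^{(4)}/12+o(h^4)$, we get $\psi^{(4)}\le0$. Thus $\psi''$ is concave and non-negative on $\mathbb R$, and so it is constant. Therefore $g$ is quadratic. $\square$

### B Proof of Lemma 3

Call a function *admissible* if it vanishes at $0$ and equals a constant plus a finite sum of terms $w\,\psi(at)$. Here $w\ge0$ and $a$ are rational, and each $\psi$ is a smoothed section of some $-g$, $g\in\mathcal G$, with rational parameters. We first find an admissible $F_0$ and a rational $h>0$ such that

$$F_0'(0)=0,\qquad F_0(h)>Mh^2\max\{F_0''(0)/2,\ 0\}. \tag{10}$$

*Case 1: all functions in $\mathcal G$ are concave.* Some $g$ has $\kappa(g)>M$. So for some $u$ and $h$, inequality (2) with $C=M$ fails on a set of positive Lebesgue measure. Let $\mu$ be the distributional second derivative of $u$. Its singular part lives on a null set, so the signed measure $\Delta_hu(s)\,ds-Mh^2\mu$ is positive on some bounded set.

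The smoothings of this measure converge to it as distributions. One of them is therefore positive at some point. Moving that point to $0$ by a change of $\mathbf y$, we obtain a smoothed section with

$$\Delta_h\psi(0)>Mh^2\psi''(0)\ge0.$$

By continuity, $h$ and the parameters of $\psi$ can be taken rational. The even function $F_0(t)=\psi(t)+\psi(-t)-2\psi(0)$ then satisfies (10).

*Case 2: some function in $\mathcal G$ is not concave.* Since $\kappa(\mathcal G)>1$, some function is not convex, some function is not quadratic, and $\kappa(\mathcal G)=\infty$. After shifting $\mathbf y$, and reversing $\mathbf v$ if needed, we find smoothed sections with rational parameters such that

$$\psi_+''(0)>0,\qquad\psi_-''(0)<0,\qquad\psi_3'''(0)>0 .$$

Consider

$$F_0(t)=\psi_3(2t)+2\psi_3(-t)-3\psi_3(0)+\sum_\pm w_\pm\big(\psi_\pm(t)+\psi_\pm(-t)-2\psi_\pm(0)\big).$$

For all weights, $F_0(0)=F_0'(0)=0$ and $F_0'''(0)=6\psi_3'''(0)>0$. Choose real $w_\pm\ge0$ with $F_0''(0)=0$. Then $F_0(h)>0$ for a small rational $h>0$, so (10) holds. The inequality is strict, so it survives a small change of $w_\pm$ to non-negative rationals.

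*Rescaling.* By (10), there is a rational $\lambda>0$ with $F_0''(0)/2<\lambda<F_0(h)/(Mh^2)$. Then $F_0(t)\le\lambda t^2$ on some interval $[-b_0,b_0]$. For rational $t_0\ge h/b_0$, put

$$b=h/t_0,\qquad F(t)=\frac{F_0(bt)}{\lambda b^2}.$$

This function is admissible and has property 1.

*Discretization.* Replace each integral (9) in $F$ by a midpoint sum with $J$ nodes. The integrand is Lipschitz in $z$, uniformly for $|t|\le t_0$, so the error is $O(1/J)$. The weights are non-negative. All weights and nodes have numerators and denominators polynomial in $J$.

Since $F(0)=0$, the constant term of $F$ is within $O(1/J)$ of minus the value of these sums at $t=0$. By Assumption 1 we can compute that number to within $1/J$, and we round it to a multiple $c_0$ of $1/J$. Taking $J$ to be a large enough constant multiple of $N$, and dropping zero weights, gives property 2. $\square$
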